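# A monotone adversary makes a hidden independent set harder to find, assuming planted CSPs are hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Krauthgamer showed that a clique of size $\Omega(\sqrt n)$ hidden in a dense random graph can be found in spite of a monotone adversary, together with a certificate of optimality. We show that in sparse graphs both robustness and certification have a computational price. We assume that noisy planted constraint satisfaction problems over constant-size alphabets are hard below their spectral threshold.

Hide an independent set of size $k=\lambda n/\sqrt d$ in a random graph of large constant average degree $d$. Without an adversary, a local algorithm finds nearly all of it when $\lambda>1/\sqrt e$. Under our assumption, for every $\lambda<\sqrt2$, an adversary who only adds edges can prevent every polynomial time algorithm from finding an independent set even of size $(2\ln d/d)n$. In the same range, no polynomial time algorithm certifies that a random graph has no independent set of size $k$.

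## 1 Introduction

An *independent set* in a graph $G$ is a set of vertices that spans no edge, that is, a clique of the complement graph. We write $\alpha(G)$ for the largest size of such a set. Since $\alpha(G)$ is hard to approximate in the worst case, it is natural to study inputs in which a large solution is hidden in a random graph.

Alon, Krivelevich and Sudakov [1] find a clique of size $c\sqrt n$ hidden in $G_{n,1/2}$, for every fixed $c>0$. Feige and Krauthgamer [15] used the Lovász theta function to obtain two further guarantees in the same range. Their algorithm tolerates a *monotone adversary*, whose changes appear only to help, and it *certifies* an upper bound on the optimum. Small values of $c$ are reached by guessing a few vertices of the clique.

The concluding remarks of [15] concern the case in which the complement graph is sparse, and point out that guessing is then ineffective. For an independent set of size $\lambda n/\sqrt d$ in a graph of average degree $d$, the constant $\lambda$ therefore matters. This raises a question that is invisible in the dense case: can robust algorithms and certifying algorithms reach the same $\lambda$ as ordinary ones?

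Large values of $\lambda$ are well understood. Coja-Oghlan [9] handles the monotone adversary when $d\ge\ln^2 n$, and Feige and Ofek [16] handle constant $d$ without an adversary. For sublogarithmic $d$, Feige and Kilian [14] show that an adversary can make it NP-hard to match the planted size exactly. Their argument embeds a small hard instance, and does not prevent finding most of the planted set.

Monotone adversaries are known to move some other thresholds. Moitra, Perry and Wein [23] show this for the information theoretic threshold of the block model. Brennan and Bresler [6] show, from a planted clique assumption, that an adversary raises the detection threshold for planted dense subgraph to the conjectured recovery threshold of the random model. Błasiok, Buhai, Kothari and Steurer [5] ask, for the model of [14], whether a monotone adversary can by itself create a computational-statistical gap. They remark that they know of no problem for which it does.

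For certification, there are sum-of-squares lower bounds of order $n/\sqrt d$ at every constant degree [21]. Bandeira, Banks, Kunisky, Moore and Wein [2] give low-degree and semidefinite evidence that certification on sparse random graphs is harder than the usual planted problem. For a Gaussian certification problem, Bandeira, Kunisky and Wein [3] give a reduction from the spiked Wishart model.

We answer the question above negatively, by a reduction from planted constraint satisfaction problems (CSPs). The conclusion applies to all polynomial time algorithms. The assumption concerns only the *exponent* of the number of constraints, yet it separates the *leading constants* of the graph problems.

### 1.1 The sandwich model

We use the complement of the model of [15]. Let $d$ and $\lambda$ be positive constants, and let $k=\lfloor\lambda n/\sqrt d\rfloor$.

1. Draw $G_{n,d/n}$ and an independent uniformly random set $Q$ of $k$ vertices.
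2. Delete the edges inside $Q$, obtaining $G_{\min}$. Let $G_{\max}$ consist of all pairs not inside $Q$.
3. An adversary, who sees both graphs, chooses the input $G^*$ with $G_{\min}\subseteq G^*\subseteq G_{\max}$.

An algorithm *robustly finds size $m$* if
$$\mathbb E_{Q,G_{\min}}\ \min_{G^*}\ \Pr[\text{it outputs an independent set of } G^* \text{ of size at least } m]$$
is bounded away from zero for all large $n$. An algorithm *certifies $\alpha<k$* if it outputs a valid upper bound on $\alpha(G)$ for every graph $G$, and on $G_{n,d/n}$ this bound is less than $k$ with probability bounded away from zero for all large $n$.

Algorithms may be randomized. *Almost surely* means with probability tending to 1 as $n\to\infty$.

### 1.2 Our results

Let $\pi$ be a distribution on $\mathbb Z_P^{\kappa}$, and draw a secret $s\in\mathbb Z_P^N$ uniformly. A *planted sample* consists of a uniform string $(i_1,\dots,i_\kappa)\in[N]^\kappa$ and the vector $(s_{i_1},\dots,s_{i_\kappa})+\xi$, where $\xi\sim\pi$. In a *null sample* the vector is uniform and independent of the string.

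**Planted CSP hypothesis.** *Fix $P$, $\kappa$ and $t\ge3$, and let $\pi$ have full support and be uniform on every $t-1$ coordinates. Then no polynomial time algorithm distinguishes $\lfloor N^{t/2-1}\rfloor$ planted samples with a common secret from as many null samples, with advantage bounded away from zero for all large $N$.*

For $P=2$ this is the planted model of Feldman, Perkins and Vempala [17], who show that statistical algorithms need about $N^{t/2}$ samples. Sum-of-squares lower bounds for the associated refutation problem hold over every constant alphabet [20]. Below $N^{t/2}$ samples by a polynomial factor, the known algorithms take time $\exp(N^{\Omega(1)})$; see [4]. Full support supplies noise, which blocks Gaussian elimination. We need the hypothesis for large constant $P$, not only for $P=2$.

**Theorem 1** *Assume the planted CSP hypothesis. Fix $0<\lambda<\sqrt2$, and let $d$ be a sufficiently large constant. Then*

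1. *no polynomial time algorithm robustly finds size $(2\ln d/d)n$;*
2. *no polynomial time algorithm certifies $\alpha<k$.*

The size in part 1 is far below $k$. Asymptotically in $d$, it is the independence number of the random graph with nothing planted.

The next theorem is unconditional. It adapts known methods, and we include it for comparison.

**Theorem 2** *There is an absolute constant $C$ such that, for fixed $\lambda$ and every sufficiently large constant $d$, the following can be done almost surely in polynomial time.*

1. *If $\lambda>1/\sqrt e$, find an independent set of size $(1-3\lambda/\sqrt d)k$ in $G_{\min}$.*
2. *If $\lambda\ge C$, find an independent set of size $k/2$ in every sandwiched $G^*$, and certify $\alpha<k$.*

Thus Theorem 1 is tight up to a constant factor. Moreover, under the hypothesis, throughout the window
$$0.607\approx 1/\sqrt e<\lambda<\sqrt2\approx1.414$$
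the hidden set is easy to find in the random model, while robust finding and certification are both hard. Exhaustive search still solves the semi-random problem, so the gap that the adversary creates is computational.

### 1.3 Techniques

The reduction produces a random acyclic digraph. A *layered scheme* consists of the following fixed data.

- There are layers $V_1,\dots,V_L$, which will each have $n_0$ vertices.
- Layer $j$ has $R_j\ge0$ *slots*. Each slot has a *pool*, which is a nonempty union of earlier layers.
- Layer $j$ has a distribution $\pi_j$ of vectors $(\xi_0,\xi_1,\dots,\xi_{R_j})$ over $\mathbb Z_P$. Every coordinate is uniform, and $\xi_1,\dots,\xi_{R_j}$ are pairwise independent.
- There is a noise rate $0<\eta<1$.

To sample from $\tilde\pi_j$, draw from $\pi_j$ and with probability $\eta$ replace the whole vector by a uniform one. Then, independently with probability $\eta$, replace $\xi_0$ by a uniform value. The outcome carries a flag that records whether either replacement took place.

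In the *null digraph*, every vertex chooses for each slot a uniform *parent* from its pool, independently. The *planted digraph* is built layer by layer, and its vertices have hidden labels $x_u\in\mathbb Z_P$. Given the earlier layers, each $u\in V_j$ independently draws a flag, a label and parents $v_1,\dots,v_{R_j}$ from the pools, with probability proportional to
$$\tilde\pi_j(\text{flag};\,x_u,x_{v_1},\dots,x_{v_{R_j}}).\tag{1}$$
Only the layers and the lists of parents are public.

**Lemma 3** *Assume the planted CSP hypothesis. For every layered scheme, no polynomial time algorithm distinguishes the planted digraph from the null digraph, with advantage bounded away from zero for all large $n_0$.*

The point of the lemma is that a vertex may be arbitrarily correlated with each of its parents, although pairwise correlations usually make a planted problem easy.

We use this freedom to imitate the greedy algorithm, in which a vertex joins the independent set only if none of its parents did. If $m$ parents are expected to be in the set, then independent parents all miss it with probability about $e^{-m}$. Pairwise independent parents can all miss it with probability about $1/m$. After a fraction $\tau$ of the vertices, this suggests $m'(\tau)=d/m(\tau)$. Hence $m(1)=\sqrt{2d}$, and the set has density $\sqrt{2/d}$.

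The resulting graph does not have the law of $G_{\min}$. We show that, after adding some edges obliviously, it *contains* a graph with that law. It is then a legal move of the adversary.

Several ideas come from earlier work. Reductions from random CSPs to graph problems go back to Feige [13], and quiet planting is used against certification in [2, 3]. Tuples of variables serve as vertices in [18]. Cancelling the common variables of two samples is the resolution step used by Bresler and Harbuzova [7].

**Organization.** Section 2 derives Theorem 1 from Lemma 3. Section 3 proves Lemma 3, and Section 4 proves Theorem 2.

## 2 The Reduction

Since $\sum_{c=1}^{\ell}(2c\ell)^{-1/2}\to\sqrt2$ as $\ell\to\infty$, we can fix $0<\varepsilon<1/2$ and an integer $\ell$ such that
$$(1-\varepsilon)^2\sum_{c=1}^{\ell}(2c\ell)^{-1/2}>\lambda .$$
Throughout this section $d$ is large in terms of $\lambda,\varepsilon,\ell$, and implied constants depend only on these three.

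### 2.1 The layered scheme

Divide the vertices into $\ell$ equal *classes*, each consisting of $\lceil d\rceil^2$ consecutive layers. Thus $L=\ell\lceil d\rceil^2$ and $n=Ln_0$. Put
$$r=\lceil(1+\varepsilon)d/\ell\rceil,\qquad P=\lceil d\rceil .$$
For every class that meets $V_1\cup\dots\cup V_{j-1}$, layer $j$ has $r$ slots whose pool is this intersection. The distinct pools of a vertex therefore partition the earlier layers.

Let $p_c$ be the largest multiple of $1/P$ that is at most $(1-\varepsilon)\sqrt{\ell/(2cd)}$. In class $c$, declare $p_cP$ of the labels *active*. Write $m_c=rp_c=\Theta(\sqrt d)$, and let $\bar p$ be the average of the $p_c$. Using $\sum_{i\le c}i^{-1/2}\le2\sqrt c$, we get
$$p_c\sum_{i\le c}m_i\le(1-\varepsilon)^2\,\frac{r\ell}{d}\le1-\varepsilon,
\qquad (1-\varepsilon)\bar p\ge\frac{\lambda'}{\sqrt d},\tag{2}$$
for some $\lambda'>\lambda$ that does not depend on $d$.

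**Lemma 4** *Let $c\le\ell$ and $I\subseteq\{1,\dots,c\}$. There are a random bit $b$ with $\Pr[b=1]=p_c$ and random integers $(K_i)_{i\in I}$ such that*

1. *if $b=1$ then every $K_i$ is $0$;*
2. *if $b=0$ then $|K_i-m_i|\le\varepsilon m_i/8$ for every $i$;*
3. *the $K_i$ are uncorrelated, with means $m_i$ and variances $m_i(1-p_i)$.*

**Proof.** Let $\theta=p_c$, let $m=(m_i)_{i\in I}$, and let $\Sigma=\mathrm{diag}(m_i(1-p_i))$. Given property 1, property 3 says that conditionally on $b=0$ the vector $K$ has mean $m/(1-\theta)$ and covariance
$$\Gamma=\frac1{1-\theta}\Big(\Sigma-\frac{\theta}{1-\theta}\,mm^T\Big).$$
By Cauchy–Schwarz, $mm^T\preceq\big(\sum_i m_i/(1-p_i)\big)\Sigma$. Hence (2) gives $\frac\varepsilon2\Sigma\preceq\Gamma\preceq2\Sigma$ for large $d$. In particular $\Gamma-\frac14\mathrm{Id}$ is positive semidefinite. Let
$$Y=\frac m{1-\theta}+\Big(\Gamma-\tfrac14\mathrm{Id}\Big)^{1/2}g,$$
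where $g$ is a vector of independent uniform signs. Then $|Y_i-m_i|=O(d^{1/4})$ always.

Now round the coordinates independently. If $Y_i=a+f$ with $a$ an integer and $|f|\le\frac12$, let $K_i$ equal $a-1$, $a$ or $a+1$ with respective probabilities
$$\tfrac12(\tfrac12-f)^2,\qquad\tfrac34-f^2,\qquad\tfrac12(\tfrac12+f)^2 .$$
Given $Y$, the variable $K_i$ has mean $Y_i$ and variance exactly $\frac14$. So $K$ has the required mean and covariance, and property 2 holds for large $d$. □

For a layer $j$ in class $c$, apply Lemma 4 with $I$ the set of classes in which the layer has slots. Make coordinate $0$ active exactly when $b=1$. For each $i\in I$, make a uniformly random set of $K_i$ of the $r$ slots of class $i$ active. Finally, give each coordinate an independent uniform label of the prescribed activity. This defines $\pi_j$.

Every coordinate is uniform. Two slots of class $i$ are both active with probability
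$$\frac{\mathbb E[K_i(K_i-1)]}{r(r-1)}=p_i^2 .$$
For slots of different classes $i,i'$ this probability is $p_ip_{i'}$. Thus the slots are pairwise independent. To complete the scheme, define $\gamma\in(0,1)$ and $\eta$ by
$$(1-\gamma)^{-2}=1+\varepsilon/4,\qquad \eta=\gamma e^{-d}/7 .$$

In the planted digraph let $A$ be the set of vertices with active labels, and let $Z$ be the set of flagged vertices. In the null digraph put $A=Z=\emptyset$. We need three facts about the planted digraph.

**(F1)** Almost surely, each layer of class $c$ contains $(p_c+o(1))n_0$ active vertices, and $|Z|\le3\eta n$.

Indeed, suppose that every label has frequency $1/P+o(1)$ in each layer before $j$. By (1), the flag and the labels seen at a vertex of layer $j$ have law $\tilde\pi_j+o(1)$. Under $\tilde\pi_j$, coordinate $0$ is uniform and the flag has probability at most $2\eta$. The law of large numbers continues the induction.

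**(F2)** An active unflagged vertex has no active parent. An inactive unflagged vertex has $(1\pm\varepsilon/8)m_i$ active parents in its pool of class $i$, counted with multiplicity. In particular, $A\setminus Z$ spans no arc.

**(F3)** Condition on $A$, on $Z$, and on which slots have active parents. Then all parents are independent, and each is uniform in the active or the inactive part of its pool. This holds because the weight (1) depends on the labels only through their activity.

### 2.2 Certification

We prove part 2 of Theorem 1. Let $\omega=-\ln(1-d/n)$. Given a digraph, build a graph $G$ as follows.

1. For every vertex $u$ and each of its pools $U$, draw a Poisson number with mean $\omega|U|$.
2. Join $u$ to that many elements of $U$. Use its $r$ parents in $U$ first, in slot order, and then fresh uniform elements. Ignore repetitions.
3. Join each pair inside a layer independently with probability $d/n$.

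For the null digraph, Poisson splitting shows that $G$ is exactly $G_{n,d/n}$.

For the planted digraph, almost surely at most $(e^{-\Omega(d)}+d/(2L)+o(1))n\le n/d$ edges do not come from arcs. Delete an endpoint of each such edge from $A\setminus Z$. By (F1), (F2) and (2), what remains is an independent set of size at least
$$(\bar p-3\eta-1/d-o(1))n\ge k .$$
A certifying algorithm therefore outputs a bound below $k$ with probability $o(1)$ in the planted case, and with probability bounded away from zero in the null case. This contradicts Lemma 3. □

### 2.3 A sandwiched graph

For a digraph $D$ and a vertex set $J$, let $H(J)$ be the underlying graph of $D$ together with all edges that touch $J$. From now on, $J$ contains each vertex independently with probability $\varepsilon$, independently of $D$ and its hidden data. Put
$$d'=(1+\varepsilon/2)d,\qquad q'=1-e^{-d'/n}.$$

**Lemma 5** *In both the null and the planted case, $(D,A,Z,J)$ can be coupled with a graph $F$ so that*

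1. *given $(A,Z,J\cap A)$, the graph $F$ contains each pair not inside $A$ independently with probability $q'$, and no pair inside $A$;*
2. *almost surely, every edge of $F$ that avoids $Z$ belongs to $H(J)$.*

**Proof.** Condition as in (F3). For each pool $U$ of a vertex $u$, call $U\setminus A$ a *cell* of $u$, with *quota* $\lfloor(1-\varepsilon/8)r\rfloor$. If $u\notin A$ and $U\cap A\neq\emptyset$, then $U\cap A$ is also a cell of $u$. Its quota is $\lfloor(1-\varepsilon/8)m_i\rfloor$, where $i$ is the class of $U$. By (F2), an unflagged vertex has at least its quota of parents in each of its cells. The same is true in the null case.

For each vertex $u$ and each cell $W$ of $u$, draw an independent Poisson *demand* with mean $d'|W|/n$. Join $u$ in $F$ to that many independent uniform elements of $W$. If $u$ is unflagged, take the first of these elements, up to the quota, to be its parents in $W$ in slot order. This is legitimate by (F3). Draw all other elements afresh. Finally, join each pair that lies inside a layer but not inside $A$, independently with probability $q'$. By Poisson splitting, $F$ has the law stated in part 1, given $(A,Z)$.

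Call an edge *extra* if it was drawn beyond a quota or lies inside a layer. An edge of $F$ that avoids $Z$ and is not extra comes from an arc of $D$. Let $X$ be the set of inactive endpoints of extra edges. Every extra edge touches $X$, so it suffices to arrange that $X\subseteq J$.

We first bound $X$. By (F1), a demand has mean at most $d'/\ell$ in an inactive cell, and at most $(p_i+o(1))d'/\ell$ in an active cell of class $i$. Since
$$(1-\varepsilon/8)(1+\varepsilon)>(1+\varepsilon/8)(1+\varepsilon/2),$$
each quota is at least $1+\varepsilon/8$ times the mean demand. Each quota is also $\Omega(\sqrt d)$. Poisson tail bounds and the law of large numbers show that almost surely at most $e^{-\Omega(\sqrt d)}Ln_0$ edges are drawn beyond the quotas. Almost surely each layer contains at most $d'n_0/L$ edges. Since $L=\Theta(d^2)$, for large $d$ we almost surely have
$$|X\cap V_j|\le\varepsilon n_0/4\quad\text{for every }j .$$

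Given $A$, the set $X$ is independent of $D$ and $Z$. Its law is invariant under permutations of each set $V_j\setminus A$. Generate $J$ as follows. Draw $J\cap A$, and the sizes of the sets $J\cap(V_j\setminus A)$, independently from their correct laws. Choose $J\cap(V_j\setminus A)$ uniformly among the supersets of $X\cap V_j$ of the given size. If the size is too small, choose uniformly among all subsets of $V_j\setminus A$ of that size.

By the invariance, $J$ has the correct law and is independent of $(D,A,Z)$. The sizes almost surely exceed $\varepsilon n_0/2$, so almost surely $X\subseteq J$. Since $J\cap A$ was drawn independently, part 1 holds as stated. □

It remains to deal with the flagged vertices. We let them play the role of isolated vertices of $G_{\min}$. Fix an order of the vertices, and let $J_i$ be the union of $J$ with the first $i$ vertices.

**Lemma 6** *In the planted case, relabel the vertices by a uniformly random permutation. There is a coupling with a pair $(Q,G_{\min})$ distributed as in Section 1.1 such that, almost surely, $G_{\min}\subseteq H(J_i)\subseteq G_{\max}$ for some $i$.*

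**Proof.** By (F1) and (2), almost surely $|A\setminus(Z\cup J)|\ge k$. Take the first $i$ for which
$$Q=A\setminus(Z\cup J_i)$$
has exactly $k$ vertices. This set is determined by $(A,Z,J\cap A)$, and by (F2) it is independent in $H(J_i)$.

Add to $F$ each pair inside $A$ but not inside $Q$, independently with probability $q'$. Every such pair touches $Z\cup J_i$. Now, given $(Q,Z)$, the graph $F$ contains each pair not inside $Q$ independently with probability $q'$. Almost surely all its edges that avoid $Z$ lie in $H(J_i)$.

Consider a separate experiment. Draw $(Q,G_{\min})$ as in Section 1.1, and mark each isolated vertex outside $Q$ independently with probability $\gamma$. The marked set $Z'$ almost surely satisfies
$$|Z'|\ge\gamma e^{-d}n/2>3\eta n .$$
Given $(Q,Z')$, the graph $G_{\min}$ has no edge at $Z'$. On the remaining pairs its law is the original product measure, reweighted by $(1-\gamma)^{\iota}$, where $\iota$ counts the isolated vertices outside $Q\cup Z'$.

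One edge changes $\iota$ by at most 2. So, given the state of all other pairs, a pair is an edge with probability at most
$$(1+\varepsilon/4)\frac{d/n}{1-d/n}\le q'$$
for large $n$. Exposing the pairs one at a time, we see that this conditional law is stochastically dominated by the product measure with edge probability $q'$.

Return to the planted digraph. Draw an independent size with the law of $|Z'|$, and choose a set $Z'$ of that size, disjoint from $Q$ and containing $Z$, without looking at $F$. This is almost surely possible by (F1). Draw $G_{\min}$ from its conditional law given $(Q,Z')$, coupled to be a subgraph of $F$. It has no edge at $Z$, so almost surely $G_{\min}\subseteq H(J_i)$. If $Q$ or $Z'$ could not be chosen as described, use arbitrary disjoint sets of the right sizes and draw $G_{\min}$ without the coupling.

After the relabelling, $Q$ and $Z'$ are uniform disjoint sets of their sizes. Hence $(Q,Z',G_{\min})$ has exactly the law of the separate experiment. □

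We now prove part 1 of Theorem 1. Suppose that an algorithm $\mathcal A$ robustly finds size $(2\ln d/d)n$.

Algorithm **Distinguish.**
Input: a digraph $D$.

1. Draw $J$ and a random relabelling of the vertices.
2. For $i=0,\dots,n$, run $\mathcal A$ on the relabelled graph $H(J_i)$.
3. Answer "planted" if some run returns an independent set of size at least $(2\ln d/d)n$.

In the planted case, Lemma 6 shows that the answer is "planted" with probability bounded away from zero.

In the null case, Lemma 5 shows that almost surely every $H(J_i)$ contains $F\sim G_{n,q'}$, and $q'\ge d/n$. With $\beta=2\ln d/d$, the expected number of independent sets of size $\lceil\beta n\rceil$ in $F$ is at most
$$e^{o(n)}\big((e/\beta)\,e^{-d\beta/2}\big)^{\beta n}=e^{o(n)}\big(e/(2\ln d)\big)^{\beta n}=o(1).$$
So the answer is "planted" with probability $o(1)$. This contradicts Lemma 3. □

## 3 Main Technical Result

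In this section we prove Lemma 3. All parameters of the layered scheme are constants.

Each vertex $u$ will receive an *address* $a_u$, which is a string over $[N]$, and a public value $y_u$. For a string $a$, let $s(a)$ be the sum of the entries of the secret indexed by $a$. The hidden label of $u$ will be
$$x_u=y_u-s(a_u).\tag{3}$$
Addresses get longer from layer to layer. The additional length pays for discarding samples that do not hit the addresses of earlier vertices.

Let $R\ge1$ be an upper bound on all $R_j$, and put
$$\sigma_0=0,\qquad\sigma_j=2R\sigma_{j-1}+3,\qquad h=2\sigma_L,$$
$$t=3h,\qquad n_0=N^h,\qquad M=N^{t/2-1}.$$
Addresses in layer $j$ have length $h+2\sigma_j$.

### 3.1 The constraints

We define finitely many types of samples.

There is a *main type* for each layer $j$ and each choice of layers $j_1,\dots,j_{R_j}$, one from the pool of each slot. Its coordinates are divided into segments. Segment $0$ has length $2h$, and segment $i\ge1$ has length $h+2\sigma_{j_i}$. The segment sums $(\xi_0,\dots,\xi_{R_j})$ of the noise vector have law $(1-\eta)\pi_j+\eta\cdot\text{uniform}$. Given these sums, the noise vector is uniform.

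Write the index string of segment $0$ as $(w,a')$. Here the *link* $w$ has length $2h-\sigma_j$, and $a'$ has length $\sigma_j$. Let $b_i$ be the index string of segment $i$. Summing a planted sample over its segments reveals
$$z_0=s(w)+s(a')+\xi_0,\qquad z_i=s(b_i)+\xi_i\quad(i\ge1).\tag{4}$$

There is also a *link type* for each layer $j$. Its index string is $(w,a'')$, where $w$ has length $2h-\sigma_j$ and $a''$ has length $h+\sigma_j$. Let $e$ be the sum of the noise over the first part minus its sum over the second part. We let $e$ be zero with probability $1-\eta$ and uniform otherwise. Given $e$, the noise vector is uniform. A planted sample of this type reveals
$$z'=s(w)-s(a'')+e .\tag{5}$$

**Lemma 7** *The noise distribution of each type has full support and is uniform on every $t-1$ coordinates.*

**Proof.** Full support follows from $\eta>0$. A link type constrains only one signed sum of all its $3h$ coordinates, so any fewer coordinates are uniform.

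For a main type, consider fewer than $3h$ coordinates. Those in segments that are not completely covered are uniform, and independent of all other chosen coordinates. The completely covered segments are either segment $0$ alone, or at most two of the other segments. In both cases their sums are jointly uniform, by the definition of a layered scheme. □

Let $\pi$ be the product of the noise distributions of all types. It satisfies the conditions of the hypothesis with our $t$. A sample for $\pi$ splits into one sample of each type, and these are independent given the secret. We therefore have $M$ samples of every type.

### 3.2 Building the digraph

Suppose that the layers before $j$ have been built, with distinct addresses within each layer. From the link samples of layer $j$ form a table, keeping the first sample for each link $w$. There are $N^{2h-\sigma_j}\ge NM$ possible links, so almost surely the table has at least $M/2$ entries.

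Repeat the following *trial* until layer $j$ has $n_0$ vertices.

1. For each slot $i$, choose a uniform layer $j_i$ from its pool.
2. Read new main samples of this type until one is *usable*. This means that each $b_i$ is the address of a vertex $v_i\in V_{j_i}$, and that the link $w$ is in the table.
3. Remove the entry $(w,a'',z')$ from the table.
4. *Accept* if $z_i=y_{v_i}$ for all $i\ge1$ and $(a',a'')$ is not yet an address in layer $j$. In that case create a vertex $u$ with parents $v_1,\dots,v_{R_j}$, address $a_u=(a',a'')$ and value $y_u=z_0-z'$.

The procedure fails if it runs out of samples, or if the table has fewer than $M/4$ entries. We first analyze a trial with an unlimited supply of main samples.

**The output law.** Usability depends only on the strings $w$ and $b_i$. Addresses in a layer are distinct and all layers have the same size, so the $v_i$ are independent and uniform in their pools. Each table entry is used at most once, and until then only its link has been examined. Hence the string $(a',a'')$ is uniform, and it is independent of the parents and of the noise in this trial. The test for a repeated address therefore does not bias them.

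In the null case the $z_i$ are uniform and independent of everything else. Acceptance is then independent of the parents, and we obtain the null digraph.

In the planted case, fix the secret. By (3) and (4), the equality $z_i=y_{v_i}$ holds exactly when $\xi_i=x_{v_i}$. By (3), (4) and (5), the new label is
$$x_u=\xi_0-e .$$
The vector $(\xi_0-e,\xi_1,\dots,\xi_{R_j})$ has law $\tilde\pi_j$. Its flag records whether either of the two samples used its uniform component. Given acceptance, the flag, the label and the parents thus have probability proportional to (1), whatever happened earlier in this layer. We obtain the planted digraph.

**The number of samples.** In either case a trial is accepted with probability at least $\eta P^{-R}/2$. So almost surely $O(n_0)=o(M)$ trials suffice, and the table retains at least $M/4$ entries.

A string $b_i$ is an address with probability $N^{-2\sigma_{j_i}}\ge N^{-2\sigma_{j-1}}$. Hence a main sample is usable with probability at least
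$$N^{-2R\sigma_{j-1}}\cdot\frac{M/4}{N^{2h-\sigma_j}}=\tfrac14N^{2-h/2}.$$
The expected number of samples read in $O(n_0)$ trials is therefore $O(N^{3h/2-2})=O(M/N)$. By Markov's inequality, the procedure almost surely does not fail.

We have mapped null and planted samples, in polynomial time, to within total variation distance $o(1)$ of the null and the planted digraph respectively. A distinguisher for the digraphs would contradict the hypothesis. This proves Lemma 3, and with it Theorem 1. □

## 4 The Algorithms

### 4.1 The random model

We prove part 1 of Theorem 2. The recursion and the constant $1/\sqrt e$ are those of Deshpande and Montanari [11]. For planted dense subgraphs in sparse graphs, see [19, 24].

Let $\rho=\lambda/\sqrt d$. Neighborhoods of bounded radius in $G_{\min}$ converge to the following branching process. Every vertex has $\mathrm{Poisson}((1-\rho)d)$ children outside $Q$. A vertex outside $Q$ also has $\mathrm{Poisson}(\rho d)$ children in $Q$. A *test* is a function of the unlabelled rooted tree up to some finite depth. Write $\mathbb E_1$ and $\mathbb E_0$ for expectations when the root is in $Q$ and outside $Q$, respectively.

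Given a test $f$, let $S$ be the sum of $f$ over the subtrees of the children of the root, and put
$$Y=\frac{(1-\rho)d\,\mathbb E_0f+\rho d\,\mathbb E_1f-S}{\sqrt{d\,\mathbb E_0f^2}} .$$
Suppose that $f$ is bounded uniformly in $d$, and that $\mathbb E_1f$ and $\mathbb E_0f^2$ have positive limits as $d\to\infty$. The central limit theorem for compound Poisson sums then shows that $Y$ tends to $\mathcal N(0,1)$ outside $Q$ and to $\mathcal N(\mu,1)$ in $Q$, where
$$\mu=\lim_{d\to\infty}\lambda\,\mathbb E_1f\big/\sqrt{\mathbb E_0f^2}.$$

The test $f=1$ gives $\mu=\lambda$. Given $Y$ with shift $\mu$, take as the next test $e^{\mu Y}$, with $Y$ truncated to $[-B,B]$. As $B\to\infty$, the next shift tends to
$$\lambda e^{\mu^2/2}\ge\lambda\sqrt e\,\mu .$$
Since $\lambda\sqrt e>1$, finitely many steps make the shift as large as we wish. Thresholding at $\mu/2$ gives, for any fixed $\beta_0>0$ and all large $d$, a $0/1$ test for membership in $Q$ with both error probabilities at most $\beta_0$.

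Now let $f$ be a $0/1$ test with both errors at most $\beta$, where $\rho\le\beta\le\beta_0$. Then $S$ is Poisson for either type of root. Both means are at most $2\beta d$, and they differ by between $\rho d/2$ and $\rho d$. By Poisson tail bounds, thresholding $S$ at the midpoint gives errors at most $e^{-\lambda^2/(80\beta)}$. This is at most $\beta^2$ if $\beta_0$ is small. After a number of steps that depends only on $d$ and $\lambda$, both errors are at most $\rho^2$.

Apply the final test at every vertex of $G_{\min}$, rejecting vertices whose neighborhood is not a tree. Let $U$ be the accepted set. The neighborhoods of two random vertices are asymptotically independent, so by Chebyshev's inequality $|U\triangle Q|\le2\rho^2n$ almost surely.

Delete from $U$ the endpoints of a maximal matching inside $U$. Each matching edge meets $U\setminus Q$. The remaining set is therefore independent, of size at least $k-|U\triangle Q|\ge(1-3\rho)k$. □

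### 4.2 Large values of $\lambda$

We prove part 2 of Theorem 2. Coja-Oghlan [8] shows that for large $d$ the Lovász number of $G_{n,d/n}$ is almost surely $O(n/\sqrt d)$, with an absolute implied constant. This gives the certificate.

For robust finding we use a theta-type program, rounded as in [15]. Find a unit vector $u_0$ and vectors $u_1,\dots,u_n$ such that
$$w_i:=|u_i|^2=u_i\cdot u_0,\qquad\sum_{i=1}^n w_i=k,\qquad u_i\cdot u_j\ge0,$$
and $u_i\cdot u_j=0$ on the edges of $G^*$. The set $Q$ shows that this is feasible. We have $w_i\le1$, and $w_i+w_j\le1$ on edges. So $\{i:w_i>2/3\}$ is independent, and we output it.

Let $B_0$ be the adjacency matrix of the random graph before planting, and let $W$ be its set of vertices of degree at most $2d$. Almost surely at most $n/d$ vertices lie outside $W$. By [22, Theorem 1.1], almost surely the restriction of $B_0-\frac dn\mathbf 1\mathbf 1^T$ to $W$ has norm at most $C_0\sqrt d$, with $C_0$ absolute (see also [10, 12]).

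Take the inner product of this matrix with the Gram matrix of the $u_i$, once on $W$ and once on $W\cap Q$, and subtract. Every edge not inside $Q$ belongs to $G^*$, and so contributes zero. Since the Gram entries are nonnegative,
$$\frac dn\Big(\sum_{i\in W\setminus Q}w_i\Big)^2\le\frac dn\Big|\sum_{i\in W\setminus Q}u_i\Big|^2\le2C_0\sqrt d\,k .$$
For $\lambda\ge C$ and large $d$, it follows that $\sum_{i\in Q}(1-w_i)=\sum_{i\notin Q}w_i\le k/10$. Hence at least $7k/10$ vertices are output. The slack absorbs the error of solving the program approximately. □

## 5 Concluding remarks

Theorem 1 does not determine the exact threshold. The eigenvalue bound for random regular graphs suggests $\lambda=2$ (compare [2]). Our construction stops at $\sqrt2$ because only the later endpoint of each edge takes care of avoiding a conflict.

The reduction needs a non-Boolean alphabet, and an arity that grows very quickly with $d$. We therefore claim nothing for growing $d$, or under the Boolean hypothesis alone. The reduction also gives no hardness for the random model below $1/\sqrt e$, since it relies on the adversary's freedom to add edges.
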